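\documentclass[DIV12]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{paralist}
\usepackage[hidelinks]{hyperref}

\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\elt}{\mathrm{Elt}}
\newcommand{\net}{\mathrm{NET}}
\newcommand{\gctwo}{\mathsf{GC}^2}
\newcommand{\NN}{\mathbb{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Query Answering with Overlapping Projections and Number Restrictions:\\ A Classification of Schemas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Number restrictions, such as keys, make query answering undecidable when they are combined with existential rules that export several variables. The usual remedies are to keep the keys from interacting with the rules, or to forbid overlaps between the projections that are exported or counted.

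We determine exactly which overlaps can be allowed. A \emph{schema} lists the projections of each relation that constraints may use. The lists contain all single positions and are closed under intersection and composition. Over a schema we allow negation, disjunction, existential rules and number restrictions along all listed projections, as well as rules with arbitrary bodies. We show that conjunctive query answering over unrestricted models is decidable if and only if the schema is \emph{single-jointed}. This condition can be tested in polynomial time and permits overlapping composite keys. With nominals, the problem is decidable if and only if any two projections of a relation are nested or disjoint. Without queries and arbitrary rule bodies, satisfiability is decidable for a strictly larger class of schemas, which we also characterize.
\end{abstract}

\section{Introduction}
\label{sec:intro}

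The \emph{query answering problem} (QA) asks whether a conjunctive query holds in every model of some facts and some logical constraints. Two families of constraints are known to make it decidable. Guarded and frontier-guarded \emph{existential rules} \cite{BLMS11,BGO14} handle relations of any arity and can pass whole tuples from one relation to another, but they cannot count. \emph{Description logics}, and the guarded two-variable fragment with counting $\gctwo$ \cite{PH09}, have \emph{number restrictions}, but only on relations of arity two. Database schemas need both features, since a composite foreign key passes a tuple and a composite key counts its extensions. Having both without restriction is undecidable \cite{Mit83,CV85,Gra99}.

Amarilli and Benedikt \cite{AB15} asked how much of the two families can be combined. They showed that functional roles cannot be combined with all inclusion dependencies that export two variables. They then obtained decidability for rules that export one variable and have tree-shaped heads. Their constraints count on higher-arity relations only through functional dependencies that do not conflict with the rules. They left open the addition of disjunction and of nominals.

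The number of exported variables is, however, a coarse measure. Consider a table of orders with columns $(w,d,o,c)$, for the warehouse, district, order number and customer number. Its key is $(w,d,o)$, and it has a foreign key $(w,d,c)$. These projections are wide, and they overlap. Can we reason about such a table with the full power of a description logic? In general, which systems of projections are safe?

This paper answers the question for all \emph{schemas}, that is, systems of projections that include the single positions and are closed under intersection and composition. The constraints may use Boolean operations, existential quantification and counting along every projection of the schema, and rules with arbitrary bodies. We group the ways in which a tuple can be extended into \emph{sectors}, and we call \emph{joints} the overlaps that occur within a sector. Over unrestricted (finite or infinite) models, the joints determine decidability:

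\begin{center}
\begin{tabular}{ll}
\hline
Problem & is decidable if and only if every sector has\\
\hline
QA & at most one joint\\
QA with nominals & no joint\\
satisfiability, without arbitrary rule bodies & joints that form a chain\\
\hline
\end{tabular}
\end{center}

The first line is our main result. It covers the table of orders, and it requires no separation between keys and rules. The second line shows that nominals, which are harmless for decidability on arity two \cite{RG10}, are fatal as soon as two projections overlap. The third line shows that the boundary for QA is not inherited from satisfiability.

We begin with the negative results (Section~\ref{sec:neg}). Two incomparable joints let us simulate counter machines. Two nested joints do not, but they let forbidden query patterns force a grid. We then represent interpretations as \emph{networks}, which are trees of bounded height with additional links (Section~\ref{sec:net}). Using networks, we show that in all remaining cases QA has counterexamples of finite treewidth (Section~\ref{sec:qa}). Ordinary unraveling fails here, because a joint behaves like a nominal for the tuples that contain it. Last, we treat satisfiability (Section~\ref{sec:sat}). Our decision procedures come with no complexity bound. Full proofs are in the appendix.

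\paragraph{Related work.}
The description logic $\mathcal{DLR}$ has relations of any arity, but it projects and counts on single positions \cite{CDL08}. Adding unary functional dependencies makes it undecidable \cite{CDL01}. The language closest to ours is $\mathcal{DLR}^+$ of Artale, Franconi, Pe\~naloza and Sportelli \cite{AFPS17}, which counts along arbitrary projections. They prove that satisfiability is decidable under a multitree condition, which corresponds to having no joint, and a further restriction on counting. They note that dropping the multitree condition altogether is undecidable. We classify the cases in between, and we handle conjunctive queries.

Other work restricts the constraints and leaves the projections free. This includes non-conflicting dependencies \cite{CGP12,AB15}, unary inclusion dependencies with functional dependencies \cite{AB20}, and path-functional dependencies added to $\gctwo$ \cite{KP17}. These results are incomparable with ours.

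Rudolph and Glimm \cite{RG10} proved QA decidable on arity two with nominals, inverses and counting. Our result for schemas without joints extends theirs to higher arity. We borrow their central idea, which is to replace elements during unraveling by similar ones that can safely be copied. We implement it with an infinite form of the sunflower lemma \cite{ER60}. The transfer of counters through bijections is modeled on Pratt-Hartmann's undecidability proof for counting with two equivalence relations \cite{PH15}. Networks refine the shredding of \cite{AB15}, and they resemble XML trees with relative foreign keys \cite{AFL08}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Schemas, cells, concepts.}
A \emph{schema} $\calS$ has finitely many relation names, called \emph{sorts}. Exactly one sort, written $\elt$, is unary. For each sort $R$, the schema gives a set of \emph{faces} of the atom $R(x_1,\ldots,x_n)$. A face is an atom over a sort whose variables are pairwise distinct and among the $x_i$. By renaming variables, we obtain the faces of any such atom. We require the following:
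\begin{compactitem}
\item $R(\mathbf{x})$ and all the $\elt(x_i)$ are faces, and distinct faces have distinct sets of variables. We therefore identify a face with its set of variables.
\item A nonempty intersection of two faces is a face.
\item The faces of a face $f$ are exactly the faces contained in $f$.
\end{compactitem}
The maximal proper faces of an atom are its \emph{sides}. If the arity is at least two, the sides cover all variables.

Each sort has an unlimited supply of \emph{concepts}, which are relation names of the same arity. In an \emph{interpretation}, $\elt$ denotes the domain, each concept denotes a subset of its sort, and the implication $R(\mathbf{x})\rightarrow f$ holds for each face $f$ of $R(\mathbf{x})$. A \emph{cell} is a true ground atom $R(\mathbf{a})$ over a sort; it may repeat elements. Its \emph{$f$-face} is the cell obtained from $f$ by substituting $\mathbf{a}$ for $\mathbf{x}$. Thus the schema fixes the shapes of the tables, and the concepts are the tables themselves.

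\paragraph{Constraints, QA.}
A \emph{formula} of sort $R$ is evaluated on cells of sort $R$. Concepts are formulae, and the formulae of each sort are closed under Boolean operations. Further, let $f$ be a proper face of an atom $d$.
\begin{compactitem}
\item If $\phi$ has the sort of $f$, then $\langle f\rangle\phi$ has the sort of $d$. It holds of the cells whose $f$-face satisfies $\phi$.
\item If $\phi$ has the sort of $d$ and $k\geq 1$, then $\exists^{\geq k}_{f\subset d}\,\phi$ has the sort of $f$. It holds of the cells that are the $f$-face of at least $k$ cells satisfying $\phi$.
\end{compactitem}
An \emph{axiom} states that all cells of a sort satisfy a formula. A \emph{rule} is a sentence
$\forall\mathbf{x}\mathbf{y}\,(\beta(\mathbf{x},\mathbf{y})\wedge R(\mathbf{x})\rightarrow\phi(\mathbf{x}))$,
where $\beta$ is any conjunction of atoms over sorts and concepts, and $\phi$ is a formula of sort $R$. A \emph{nominal} states that a unary concept holds of exactly one element. All of these are first-order sentences.

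Axioms express every inclusion dependency whose exported variables form a common face of the body and head, and disjunctions of such heads. They express every key on a face. They also express the functional dependency from a face $f$ to a larger proper face $g$ in a concept $C$, as $\neg\exists^{\geq2}_{f\subset g}\,\exists^{\geq1}_{g\subset d}\,C$. With one binary sort, they already contain the description logic $\mathcal{ALCQI}$.

A \emph{fact} $F$ and a \emph{conjunctive query} (CQ) $q$ are both existentially closed nonempty conjunctions of atoms. \emph{QA over $\calS$} asks, given $F$, $q$ and a finite set $\Sigma$ of axioms and rules, whether $F\wedge\Sigma\models q$. A \emph{counterexample} is an interpretation, finite or infinite, that satisfies $F\wedge\Sigma\wedge\neg q$. In \emph{QA with nominals}, $\Sigma$ may also contain nominals. \emph{Axiom satisfiability} asks whether a fact and a finite set of axioms have a model.

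\paragraph{Sectors and joints.}
Let $c$ be an atom over a sort, with distinct variables. An \emph{extension} of $c$ is an atom that has $c$ as a proper face, taken up to renaming the variables outside $c$. Two extensions are \emph{adjacent} if, up to such renaming, one is a face of the other.

\begin{definition}
A \emph{sector} of $c$, or of its sort, is a connected component of the extensions of $c$ under adjacency. Let $Z$ be a sector of $c$.
\begin{compactitem}
\item A \emph{proper joint} of $Z$ is a nonempty set $f\cap c$, where $f$ is a face of some $d\in Z$ and $f$ is incomparable with $c$ under inclusion.
\item The set $c$ itself is a \emph{central joint} of $Z$ if some $d\in Z$ has two incomparable faces whose intersection is $c$.
\end{compactitem}
A \emph{joint} is a proper or central joint. The schema is \emph{laminar} if no sector has a joint, \emph{single-jointed} if every sector has at most one joint, and \emph{chained} if the joints of every sector are linearly ordered by inclusion.
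\end{definition}

An extension is given by a sort and one of its faces, so the three conditions can be tested in polynomial time. A schema is laminar exactly when any two faces of an atom are nested or disjoint. Indeed, any other pair of faces meets in a central joint.

\begin{example}
\label{ex:schemas}
We list only the proper faces that are not unary.
\begin{compactenum}[(a)]
\item Let $\mathrm{Order}(w,d,o,c)$ have the faces $\mathrm{Key}(w,d,o)$, $\mathrm{Customer}(w,d,c)$ and $\mathrm{District}(w,d)$. The only joint is $\{w,d\}$, so the schema is single-jointed but not laminar.
\item Let $T(x,v,y)$ have the faces $E(x,v)$ and $E(v,y)$. Both positions of $E$ are joints, but in different sectors. This schema is also single-jointed.
\item Let $T(u,v,x,y)$ have the faces $E(u,v,x)$, $E(u,v,y)$, $V(u,v)$, $V(u,x)$ and $V(u,y)$. One sector of $V(u,v)$ has the joints $\{u\}$ and $\{u,v\}$. The schema is chained but not single-jointed.
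\item Let $P(x,v,w,y)$ have the faces $E(x,v)$, $E(v,w)$ and $E(w,y)$. One sector of $E(v,w)$ has the joints $\{v\}$ and $\{w\}$. The schema is not chained, although its faces form no cycle.
\end{compactenum}
\end{example}

We can now state the classification.

\begin{theorem}
\label{thm:main}
For every schema $\calS$, over unrestricted models:
\begin{compactenum}[(1)]
\item QA over $\calS$ is decidable if and only if $\calS$ is single-jointed.
\item QA with nominals over $\calS$ is decidable if and only if $\calS$ is laminar.
\item Axiom satisfiability over $\calS$, with or without nominals, is decidable if and only if $\calS$ is chained.
\end{compactenum}
\end{theorem}

\paragraph{Finite treewidth.}
Given a first-order sentence and $k\in\NN$, one can decide whether the sentence has a countable model of treewidth at most $k$ \cite{Cou89}. Entailment is recursively enumerable. Hence a class of QA instances is decidable if each instance with a counterexample has a countable counterexample of finite treewidth (see, e.g., \cite{BLMS11}). The same holds for satisfiability. All our positive results are proved in this way, so they also hold when the schema is part of the input.

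\section{Negative Results for Overlaps}
\label{sec:neg}

Incomparable joints already make reasoning undecidable without rules or queries.

\begin{theorem}
\label{thm:counter}
If $\calS$ is not chained, then axiom satisfiability over $\calS$ is undecidable.
\end{theorem}

In Example~\ref{ex:schemas}(d), the edges $E(v,w)$ can represent time, and the other edges at an element can represent the units of a counter. Keys on $P$ then impose a bijection between the units at $v$ and those at $w$.

When the joints are nested, this transfer is impossible. Undecidability then has a different source.

\begin{theorem}
\label{thm:grid}
If $\calS$ is not single-jointed, then QA over $\calS$ is undecidable. If $\calS$ is not laminar, then QA with nominals over $\calS$ is undecidable. In both cases the rules are only used to forbid matches of CQs, so they can be dropped if the query may be a union of CQs.
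\end{theorem}

The smaller joint, or a nominal, gives a sequence $\rho_0,\rho_1,\ldots$ with a \emph{unique} first member. The larger joint lets each member carry a list of pointers. A model may contain other sequences, which have no first member, and we cannot directly force the pointers to avoid them. Instead, we force all members of all sequences, except $\rho_0,\ldots,\rho_{i-1}$, to point to $\rho_i$. Having such a pointer is a positive property, so a CQ can use it to exclude the wrong targets for the next pointer. By induction, the $i$-th pointer of every list goes to $\rho_i$, and the lists form half of a grid.

\section{From Interpretations to Networks}
\label{sec:net}

Shredding a tuple into a node with one edge per side loses the information that overlapping sides agree. For chained schemas, this information can be stored in a tree.

\paragraph{Networks.}
We first define the target of the translation.

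\begin{definition}
A \emph{network} is a countable rooted tree of finite height, with nodes colored from a finite set, together with a set of \emph{links}. Each link has one of finitely many \emph{kinds}. Each kind comes with a \emph{twig}, a finite rooted tree with at least two nodes. A link is a map from the twig of its kind to the nodes that preserves the root and the parent function. The images of the leaves are its \emph{ends}. We require the following:
\begin{compactitem}
\item No node is an end twice, whether for two links or for two leaves.
\item The color of a node determines its depth, whether it is an end, and if so for which kind and leaf.
\item Colors have \emph{ranks} in $\NN$. Ranks increase strictly from parent to child, and the ends of a link have equal ranks.
\item Some kinds are \emph{keyed}. Two distinct links of a keyed kind differ on some inner node of the twig. Equivalently, their ends have different tuples of parents.
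\end{compactitem}
A network is \emph{flat} if its twigs branch only at the root.
\end{definition}

When speaking of treewidth, connectivity and homomorphisms, we see a network as a relational structure. Its relations are the colors, the parent relation, and, for each kind, the tuples of ends. A set of nodes stands for the induced substructure. It is \emph{closed under links} if it contains all or none of the ends of each link.

We transform networks while preserving local information, counted up to a threshold $t\geq 2$.

\begin{definition}
Let $M$ and $N$ be networks over the same colors and kinds. Then $N$ \emph{imitates} $M$ if:
\begin{compactitem}
\item their roots have the same color;
\item for each node of $N$, some node of $M$ has the same color and the same number of children of each color, where all numbers $\geq t$ are identified;
\item for each link of $N$, some link of $M$ has the same kind and the same colors on its ends.
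\end{compactitem}
We say that $N$ \emph{keeps} a set $A$ of nodes of $M$ if it contains the substructure of $M$ induced by $A$ and its ancestors.
\end{definition}

Imitation for a refinement of the colors implies imitation for the original colors.

\paragraph{Normal form.}
We simplify a QA instance in three steps.

First, we replace each rule $\beta\wedge R(\mathbf{x})\rightarrow\phi(\mathbf{x})$ by an axiom $C\leftrightarrow\neg\phi$, for a fresh concept $C$, and we require counterexamples to falsify the CQ $\beta\wedge C(\mathbf{x})$.

Second, we make formulae use sides only. Let $f\subsetneq e$, where $e$ is a side of $d$. Then $\langle f\rangle\phi$ is equivalent to $\langle e\rangle\langle f\rangle\phi$. By summing over the intermediate cells, $\exists^{\geq k}_{f\subset d}\,\phi$ is a Boolean combination of the formulae $\exists^{\geq i}_{f\subset e}\,\exists^{\geq j}_{e\subset d}\,\phi$ for $i,j\leq k$.

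Third, given a counterexample, we choose in each CQ to be falsified a connected component that is false.

We thus start from a countable interpretation $\calI$ that satisfies a fact $F$, some axioms, and possibly some nominals, and that falsifies a finite set $Q$ of connected CQs. We want another one of finite treewidth. We fix $t\geq2$ larger than all numbers in the axioms. The \emph{type} of a cell records which subformulae of the axioms, and which concepts of the instance, it satisfies.

\paragraph{The network of an interpretation.}
Assume that $\calS$ is chained. For each sector $Z$ of a non-unary sort, fix a side $e_Z$ of that sort that contains all proper joints of $Z$. The network $\net(\calI)$ has a root and the following nodes:
\begin{compactitem}
\item An \emph{element node} for each unary cell. Its parent is the root.
\item A \emph{socket} $(a,Z)$ for each cell $a$ and each sector $Z$ of its sort. Its parent is the element node of $a$ if $a$ is unary, and the plug $(a,e_Z)$ otherwise.
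\item A \emph{plug} $(a,e)$ for each non-unary cell $a$ and each side $e$ of the atom $d$ of its sort. Its parent is the socket $(b,Z)$, where $b$ is the $e$-face of $a$ and $Z$ is the sector of $e$ that contains $d$.
\end{compactitem}
A cell $a$ \emph{owns} its element node, sockets and plugs. The color of a node gives the sort and type of its owner, and its sector or side, if any. For an owner of arity $k$, sockets have rank $2k$ and the other nodes have rank $2k-1$. The root has rank $0$.

Each non-unary sort is a kind. To obtain its twig, take an atom $d$ of that sort, regard the faces of $d$ as cells, build the tree above, and keep the plugs of $d$ and their ancestors. By substitution, each cell of the sort gives a link, whose ends are its plugs. All kinds are keyed, because a cell is determined by its sides.

The next lemma is where the chain condition is used.

\begin{lemma}[Twigs]
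\label{lem:twig}
Every socket in the twig of $d$ has the form $(c,Z)$ with $d\in Z$. For distinct sides $e,e'$ of $d$, the upward paths from $(d,e)$ and $(d,e')$ first meet at the root if $e\cap e'=\emptyset$, and at a socket owned by $e\cap e'$ otherwise.
\end{lemma}

So the tree structure alone forces the sides of a link to agree on their intersection. This lets us decode imitations. Let $A_F$ be the set of nodes owned by the cells of a fixed match of $F$ and by their faces. Let $n_Q$ be an upper bound, depending only on $Q$ and $\calS$, on the size of the corresponding set for a match of a query of $Q$.

\begin{lemma}[Decoding]
\label{lem:decode}
Let $N$ keep $A_F$ and imitate $\net(\calI)$, except possibly for the numbers of children of the root. Then $N$ is isomorphic to $\net(\calJ)$ for an interpretation $\calJ$ that satisfies $F$ and the axioms. Moreover:
\begin{compactenum}[(i)]
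\item if $N$ has finite treewidth, then so does $\calJ$;
\item if there is no exception at the root, then $\calJ$ satisfies the nominals;
\item $\calJ$ falsifies $Q$, provided that every connected set of at most $n_Q$ non-root nodes of $N$ that is closed under links has a homomorphism to $\net(\calI)$.
\end{compactenum}
\end{lemma}

\section{Answering Queries}
\label{sec:qa}

\paragraph{No joint.}
If $\calS$ is laminar, then $\net(\calI)$ is flat by the Twigs Lemma. The obstacle to unraveling a flat network is that some children of the root are counted and must not be duplicated. We avoid them by repeatedly moving to nodes with more generic surroundings. The following form of the sunflower lemma provides these nodes.

\begin{lemma}[Sunflowers]
\label{lem:sun}
Let $\calH$ be a set of maps on a finite set $U$. There is a finite set $K_\calH$ of values of these maps with the following property. For each $h\in\calH$ and each finite set $X$, there is $h'\in\calH$ such that, for all $u\in U$,
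\[ h'(u)\in X \quad\text{implies}\quad h'(u)=h(u)\in K_\calH. \]
\end{lemma}

It is essential that $K_\calH$ does not depend on $X$, since we will choose $X$ after $K_\calH$.

\begin{lemma}[Flat unraveling]
\label{lem:flat}
Let $M$ be a flat network, $A$ a finite set of its nodes, and $n\in\NN$. There is a network $N$ of finite treewidth that imitates $M$ and keeps $A$, and in which every set of at most $n$ nodes has a homomorphism to $M$ that fixes the nodes of $A$.
\end{lemma}

Applying this with $A_F$ and $n_Q$, and then the Decoding Lemma, we obtain:

\begin{theorem}
\label{thm:laminar}
Over a laminar schema, every instance of QA with nominals that has a counterexample has a countable one of finite treewidth.
\end{theorem}

\paragraph{One joint.}
For a single-jointed schema, $\net(\calI)$ need not be flat. We cut it at the sockets whose sector has a central joint. Such a sector has no proper joint, and this makes the resulting parts flat. Without nominals, nothing is counted at the root, so the parts can be duplicated freely. We unravel each part with Lemma~\ref{lem:flat} and reassemble copies of the results into a tree.

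\begin{theorem}
\label{thm:single}
Over a single-jointed schema, every instance of QA that has a counterexample has a countable one of finite treewidth.
\end{theorem}

Together with Theorem~\ref{thm:grid}, these two theorems prove parts (1) and (2) of Theorem~\ref{thm:main}. The arity-two constraints used in \cite{AB15} can be added on separate relations.

\begin{corollary}
\label{cor:gctwo}
QA over a single-jointed schema remains decidable if we add binary relations outside the schema, allow them in the fact, the query and the rule bodies, and allow $\gctwo$ constraints on these relations and the unary concepts.
\end{corollary}

\section{Dropping the Query}
\label{sec:sat}

If homomorphisms need not be preserved, then flatness is not needed.

\begin{proposition}
\label{prp:nested}
For every network $M$ and every finite set $A$ of its nodes, some network of finite treewidth imitates $M$ and keeps $A$.
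\end{proposition}

The proof keeps a finite upper part of $M$ and treats the subtrees below it by induction on the height. It uses sunflowers to reconnect these subtrees without violating the keys. By the Decoding Lemma, we get:

\begin{theorem}
\label{thm:chained}
Over a chained schema, if a fact and a finite set of axioms and nominals have a model, then they have a countable model of finite treewidth.
\end{theorem}

With Theorem~\ref{thm:counter}, this proves part (3) of Theorem~\ref{thm:main}. In particular, the schema of Example~\ref{ex:schemas}(c) has decidable axiom satisfiability and undecidable QA.

\section{Conclusion}
\label{sec:conc}

We have characterized the schemas on which existential rules and number restrictions can be freely combined with decidable QA, both with and without nominals. What matters is how the projections overlap, and not how wide they are. In each case, decidability coincides with the existence of counterexamples of finite treewidth.

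Three questions remain. Our arguments give no explicit bound on the treewidth, and hence no complexity bound. They build infinite models, so they do not address QA over finite models. Finally, our formulae cannot permute or repeat the positions of a tuple, and it would be interesting to extend the classification to schemas that allow this.

\begin{thebibliography}{99}
\bibitem{AB15} A.~Amarilli and M.~Benedikt. Combining existential rules and description logics. In \emph{IJCAI}, 2015. Extended version: arXiv:1505.00326.
\bibitem{AB20} A.~Amarilli and M.~Benedikt. Finite open-world query answering with number restrictions. \emph{ACM Trans. Comput. Log.}, 2020. arXiv:2003.02521.
\bibitem{AFL08} M.~Arenas, W.~Fan, and L.~Libkin. On the complexity of verifying consistency of XML specifications. \emph{SIAM J. Comput.}, 38(3), 2008.
\bibitem{AFPS17} A.~Artale, E.~Franconi, R.~Pe\~naloza, and F.~Sportelli. A decidable very expressive description logic for databases. In \emph{ISWC}, 2017. Extended version: arXiv:1707.08468.
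\bibitem{BLMS11} J.-F. Baget, M.~Lecl\`ere, M.-L. Mugnier, and E.~Salvat. On rules with existential variables: Walking the decidability line. \emph{Artif. Intell.}, 175, 2011.
\bibitem{BGO14} V.~B\'ar\'any, G.~Gottlob, and M.~Otto. Querying the guarded fragment. \emph{Log. Methods Comput. Sci.}, 10(2), 2014.
\bibitem{Ber66} R.~Berger. The undecidability of the domino problem. \emph{Mem. Amer. Math. Soc.}, 66, 1966.
\bibitem{CGP12} A.~Cal\`i, G.~Gottlob, and A.~Pieris. Towards more expressive ontology languages: The query answering problem. \emph{Artif. Intell.}, 193, 2012.
\bibitem{CDL01} D.~Calvanese, G.~De~Giacomo, and M.~Lenzerini. Identification constraints and functional dependencies in description logics. In \emph{IJCAI}, 2001.
\bibitem{CDL08} D.~Calvanese, G.~De~Giacomo, and M.~Lenzerini. Conjunctive query containment and answering under description logic constraints. \emph{ACM Trans. Comput. Log.}, 9(3), 2008.
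\bibitem{CV85} A.~K. Chandra and M.~Y. Vardi. The implication problem for functional and inclusion dependencies is undecidable. \emph{SIAM J. Comput.}, 14(3), 1985.
\bibitem{Cou89} B.~Courcelle. The monadic second-order logic of graphs, II: Infinite graphs of bounded width. \emph{Math. Systems Theory}, 21, 1989.
\bibitem{ER60} P.~Erd\H{o}s and R.~Rado. Intersection theorems for systems of sets. \emph{J. London Math. Soc.}, 35, 1960.
\bibitem{Gra99} E.~Gr\"adel. On the restraining power of guards. \emph{J. Symb. Log.}, 64(4), 1999.
\bibitem{KP17} G.~Kourtis and I.~Pratt-Hartmann. Adding path-functional dependencies to the guarded two-variable fragment with counting. arXiv:1611.08738.
\bibitem{Min67} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{Mit83} J.~C. Mitchell. The implication problem for functional and inclusion dependencies. \emph{Information and Control}, 56(3), 1983.
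\bibitem{PH09} I.~Pratt-Hartmann. Data-complexity of the two-variable fragment with counting quantifiers. \emph{Inf. Comput.}, 207(8), 2009.
\bibitem{PH15} I.~Pratt-Hartmann. The two-variable fragment with counting and equivalence. \emph{Math. Log. Q.}, 61(6), 2015.
\bibitem{RG10} S.~Rudolph and B.~Glimm. Nominals, inverses, counting, and conjunctive queries or: Why infinity is your friend! \emph{J. Artif. Intell. Res.}, 39, 2010.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:neg}: Negative Results for Overlaps}

Both reductions move information across a sector $Z$ of an atom $c$. Any two members of $Z$ are connected by a \emph{zigzag} $d_0,\ldots,d_m$. This is a sequence of atoms having $c$ as a proper face, such that of any two consecutive atoms one is a face of the other. We use fresh variables whenever we pass to a larger atom.

Take a fresh concept $A_l$ of the sort of each $d_l$. Add axioms stating that the face maps between consecutive atoms restrict to bijections between consecutive $A_l$. A \emph{string} is a sequence $(a_0,\ldots,a_m)$ of cells matched by these bijections. Its cells have a common $c$-face, called its \emph{base}. For a face $f$ of $d_0$, the $f$-face of the string is that of $a_0$, and likewise for faces of $d_m$. Formulae can pass information along a string, and they can count the strings that have a given base or a given face. A CQ can refer to a string by using a copy of the zigzag.

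When we build a model, we list the cells that belong to each concept. The sorts then consist of these cells and their faces.

\subsection{Proof of Theorem~\ref{thm:counter}: Incomparable joints}

Let $r$ and $r'$ be incomparable joints of a sector of $c$. Both are proper. Choose a zigzag such that $d_0$ has a face $f\not\subseteq c$ with $f\cap c=r$, and $d_m$ has a face $f'\not\subseteq c$ with $f'\cap c=r'$.

Consider a two-counter machine. Each transition increments a counter, decrements a positive counter, or checks that a counter is zero. It is undecidable whether the machine has an infinite run from its initial state with both counters zero \cite{Min67}. We write axioms stating the following.
\begin{compactenum}[(1)]
\item Some cells of the sort of $c$ are \emph{steps}. Each step carries one transition and is either even or odd. Distinct steps of the same parity have distinct $r$-faces and distinct $r'$-faces.
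\item Each even step shares its $r'$-face with an odd step, and each odd step shares its $r$-face with an even step. The transition of this \emph{next} step starts in the state where the current transition ends.
\item The base of every string is a step. We call the strings \emph{tokens}. A token belongs to one counter, has the parity of its base, and may be marked \emph{new} or \emph{dying}.
\item For each counter, every cell is the $f'$-face of at most one even non-dying token, and of equally many odd non-new tokens. The same holds for $f$ with the parities exchanged.
\item A step has exactly one new token of a counter if it increments that counter, and none otherwise. It has exactly one dying token of a counter if it decrements that counter, and none otherwise. It has no token of a counter that it checks for zero.
\end{compactenum}
Using a fresh concept, the fact asserts that there is an even step that starts in the initial state and has only new tokens.

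Consider a model, an even step $s$, and its next step $s'$. Tokens with the same $f'$-face have bases with the same $r'$-face. By (1) and (4), for each counter, the non-dying tokens of $s$ are in bijection with the non-new tokens of $s'$. The same holds for odd steps, using $f$ and $r$. Read the number of non-new tokens as the value of a counter before a step, and the number of non-dying tokens as its value after the step. By (2) and (5), following next steps from the fact gives an infinite run.

Conversely, take an infinite run. Represent each counter by a set of names, adding a fresh name at each increment and removing a name at each decrement. For a time $j\in\NN$ and a name $\theta$, assign values to the variables of the zigzag by
\[
y\mapsto
\begin{cases}
y & \text{if } y\in r\cap r',\\
(y,\lceil j/2\rceil) & \text{if } y\in r\setminus r',\\
(y,\lfloor j/2\rfloor) & \text{if } y\in r'\setminus r,\\
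(y,j) & \text{if } y\in c\setminus(r\cup r'),\\
(y,\theta) & \text{if } y\notin c.
\end{cases}
\]
The image of $c$ is step $j$. The image of the zigzag is a token whenever $\theta$ is present just before or just after transition $j$. It is new if $\theta$ is added by this transition, and dying if $\theta$ is removed by it.

The sets $r\setminus r'$ and $r'\setminus r$ are nonempty. So the image of $c$ determines $j$, and the image of each $d_l$ determines $(j,\theta)$. The images of $r$ and $f$ depend exactly on $\lceil j/2\rceil$ and on $(\lceil j/2\rceil,\theta)$, respectively. The images of $r'$ and $f'$ depend exactly on $\lfloor j/2\rfloor$ and on $(\lfloor j/2\rfloor,\theta)$. All the axioms follow. \qed

\subsection{Proof of Theorem~\ref{thm:grid}: Nested joints and nominals}

\paragraph{Choosing the atoms.}
For the first claim, Theorem~\ref{thm:counter} lets us assume that some sector $Z$ of some $c$ has joints $r\subsetneq s$. We may also assume that $s=c$. Otherwise, consider the sector of $s$ that contains $c$. It contains all atoms of $Z$. Writing $s=f_1\cap c$ shows that $s$ is a central joint of this sector. Writing $r=f_2\cap c=f_2\cap s$ shows that $r$ is a proper joint of it.

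Hence there is a zigzag such that:
\begin{compactitem}
\item $d_0$ has a face $f\not\subseteq c$ with $f\cap c=r\subsetneq c$;
\item $d_m$ has incomparable faces $g,g'$ with $g\cap g'=c$.
\end{compactitem}
For the second claim, some sector has a central joint $c$. We get the same situation with $r=\emptyset$, by taking for $f$ a unary face outside $c$. In that case we regard all cells as having the same $r$-face.

\paragraph{The instance.}
It is undecidable whether a finite set of tiles, with horizontal and vertical compatibility relations, tiles the plane \cite{Ber66}. By compactness, this is equivalent to tiling $\{(j,i)\in\NN^2\mid i\leq j\}$. We write axioms stating the following.
\begin{compactenum}[(1)]
\item Some cells of the sort of $c$ are \emph{rows}, and some rows are \emph{initial}. Some cells of the sort of $f$ are \emph{columns}.
\item Distinct initial rows have distinct $r$-faces. If $r=\emptyset$, we say this with a nominal: it holds of the first component of each initial row, and no two initial rows have the same first component.
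\item Through its $c$-faces and $f$-faces, one concept of the sort of $d_0$ defines a bijection $\rho\mapsto\kappa(\rho)$ from rows to columns. A second one defines a bijection $\kappa(\rho)\mapsto\rho^+$ from columns to non-initial rows. Note that $\rho$, $\kappa(\rho)$ and $\rho^+$ then have the same $r$-face.
\item The base of every string is a row, and its $f$-face is a column. We call the strings \emph{items}. We say that the row of an item \emph{lists} its column; the two have the same $r$-face. Each item carries one tile and may be marked \emph{last}.
\item Every row lists $\kappa(\rho)$ for some initial row $\rho$.
\item Some cells of the sort of $d_m$ are \emph{connectors}. An item $b$ \emph{follows} an item $a$ if some connector has the $g$-face of $a$ and the $g'$-face of $b$. Then $a$ and $b$ have the same row. Every item that is not last is followed by an item.
\end{compactenum}
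We use rules with an unsatisfiable head to forbid the following patterns. Each is a finite union of CQs.
\begin{compactenum}[(Q1)]
\item A last item of $\rho^+$ has a column listed by $\rho$.
\item An item with column $\kappa(\rho)$ is followed by an item whose column is listed by $\rho$.
\item An item whose column is listed by $\rho$ is followed by an item with column $\kappa(\rho^{++})$.
\item An item is followed by one with a horizontally incompatible tile, or $\rho$ and $\rho^+$ have items with the same column and vertically incompatible tiles.
\end{compactenum}
The fact asserts that there is an initial row. The query is an atom over an unused concept, so there is a counterexample exactly when there is a model.

\paragraph{From a tiling to a model.}
For $j,i\in\NN$, let $[j,i]$ be the assignment that maps $y\in r$ to $y$, maps $y\in c\setminus r$ to $(y,j)$, and maps $y\notin c$ to $(y,i)$. The image of $c$ depends exactly on $j$, and it is row $j$. The image of $f$ depends exactly on $i$, and it is column $i$. Row $0$ is initial. The two bijections are given by the cells $d_0[j,j]$ and $d_0[j+1,j]$.

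For $i\leq j$, the image of the zigzag under $[j,i]$ is an item. It carries the tile at $(j,i)$, and it is last if $i=j$. For $i<j$, add the connector that agrees with $[j,i+1]$ on $g'\setminus c$ and with $[j,i]$ elsewhere. As $g\cap g'=c$, its faces are $g[j,i]$ and $g'[j,i+1]$.

The image of each of $d_l$, $g$ and $g'$ determines $(j,i)$. So item $(j,i)$ is followed only by item $(j,i+1)$, and row $j$ lists exactly the columns $0,\ldots,j$. All axioms hold, and no forbidden pattern occurs.

\paragraph{From a model to a tiling.}
Let $\rho_0$ be an initial row, and let $\rho_{j+1}=\rho_j^+$. These rows are distinct by (3). From now on we only consider rows with the same $r$-face as $\rho_0$. Among them, only $\rho_0$ is initial. In each row, choose a sequence of items numbered from $0$. It starts with an item of column $\kappa(\rho_0)$, each item follows the previous one, and it stops only at a last item. We prove by induction on $i$:
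\begin{quote}
Every row outside $\{\rho_0,\ldots,\rho_{i-1}\}$ has an item number $i$. In every row, item number $i$, if it exists, has column $\kappa(\rho_i)$.
\end{quote}
This holds for $i=0$. Assume that it holds up to $i$.

A row outside $\{\rho_0,\ldots,\rho_i\}$ has the form $\rho^+$ with $\rho\notin\{\rho_0,\ldots,\rho_{i-1}\}$. Then $\rho$ lists $\kappa(\rho_i)$. By (Q1), item number $i$ of $\rho^+$ is not last, so there is an item number $i+1$.

Now let item number $i+1$ of some row have column $\kappa(\rho')$. The row $\rho_i$ lists $\kappa(\rho_0),\ldots,\kappa(\rho_i)$. So (Q2) gives $\rho'\notin\{\rho_0,\ldots,\rho_i\}$. If also $\rho'\neq\rho_{i+1}$, then $\rho'=\rho^{++}$ for some $\rho\notin\{\rho_0,\ldots,\rho_{i-1}\}$. This $\rho$ lists $\kappa(\rho_i)$, contradicting (Q3). Hence $\rho'=\rho_{i+1}$, which completes the induction.

Give position $(j,i)$ the tile of item number $i$ of $\rho_j$. By (Q4), this is a tiling. \qed

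\section{Proofs for Section~\ref{sec:net}: From Interpretations to Networks}

\subsection{Proof of Lemma~\ref{lem:twig}: Twigs}

The upward path from $(d,e)$ visits sockets $(c_0,Z_0),(c_1,Z_1),\ldots$. Here $c_0=e$ and $d\in Z_0$, while $c_{l+1}=e_{Z_l}$ is a side of $c_l$ and $c_l\in Z_{l+1}$. The last $c_l$ is unary. The atoms $c_l$ and $d$ are adjacent extensions of $c_{l+1}$, so $d\in Z_{l+1}$. This proves the first claim.

Let $r=e\cap e'$. A non-root node on both paths has an owner contained in $r$. This settles the case $r=\emptyset$. Otherwise, suppose that $r\subsetneq c_l$. Then $e'$ is incomparable with $c_l$, and $e'\cap c_l=r$. So $r$ is a proper joint of $Z_l$, and hence $r\subseteq c_{l+1}$. As the $c_l$ decrease strictly, one of them equals $r$. The path therefore reaches the socket $(r,Z)$ with $d\in Z$, and this is its first node with an owner contained in $r$. The same holds for the path from $(d,e')$. \qed

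\subsection{Proof of Lemma~\ref{lem:decode}: Decoding}

Since $t\geq2$, each element node or plug of $N$ has exactly one child for each sector assigned to it, and this child carries the same type. All ends of a link carry the same type. So each non-root node of $N$ has an owner, which is now a link or an element node, and each owner has a type. A link $\ell$ has, for each side $e$, a plug whose parent is a socket. Call the owner of this socket $\ell_e$.

The domain of $\calJ$ is the set of element nodes, and the tuple of an element node is the node itself. By induction on the arity, we give each link $\ell$ a tuple $\mathbf{a}$ with the following property: $\ell$ maps each twig node owned by a face $c$ to a node whose owner has the tuple $\mathbf{a}|_c$.

The upward path from the plug of side $e$ passes through a socket of $\ell_e$ and then continues along $\ell_e$. If $r=e\cap e'$ is nonempty, then by Lemma~\ref{lem:twig} the paths for $e$ and $e'$ share a twig node owned by $r$. By induction, the tuples of $\ell_e$ and $\ell_{e'}$ agree on $r$. So the tuples of the $\ell_e$ combine into the required tuple $\mathbf{a}$.

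Two links of the same kind with the same tuple have, by induction, the same $\ell_e$ for each side $e$. Their ends then have the same parents, so the links are equal by the key. Let these tuples be the cells of $\calJ$, and interpret the concepts as the types prescribe. The cells are closed under faces, and $N$ has the same tree and links as $\net(\calJ)$.

By induction on formulae, the types in $N$ are the actual types in $\calJ$. For $\langle e\rangle\phi$, we use that each pair of colors of a parent and a child in $N$ also occurs in $\net(\calI)$. For $\exists^{\geq k}_{e\subset d}\,\phi$, the cells to be counted correspond to children of a single socket, and $k<t$. So $\calJ$ satisfies the axioms. It satisfies $F$ because $N$ keeps $A_F$. Claim (ii) follows by counting the children of the root.

For (i), note that the nodes whose owner contains a given element form a connected set. Indeed, the nodes of one owner are connected, and a non-unary owner has a side that contains the element. In a tree decomposition of $N$, delete the root and replace each other node by the elements of its owner. This gives a tree decomposition of $\calJ$ of finite width.

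For (iii), suppose that a query of $Q$ has a match in $\calJ$. Consider the nodes owned by the matched cells and their faces. They form a connected set of at most $n_Q$ nodes that is closed under links. A homomorphism from this set to $\net(\calI)$ maps owners to owners, and it preserves types and sides. It thus gives a match in $\calI$, a contradiction. \qed

\section{Proofs for Section~\ref{sec:qa}: Answering Queries}

\subsection{Proof of Lemma~\ref{lem:sun}: Sunflowers}

We use induction on $|U|$. The claim is trivial if $U$ or $\calH$ is empty. If every finite set is avoided by the values of some map in $\calH$, take $K_\calH=\emptyset$. Otherwise, some finite set $X_0$ of values contains a value of every map in $\calH$. For $u\in U$ and $a\in X_0$, let $\calH_{u,a}$ consist of the restrictions to $U\setminus\{u\}$ of the maps with $h(u)=a$. Let $K_\calH$ be the union of $X_0$ and all the $K_{\calH_{u,a}}$. Given $h$ and $X$, choose $u$ with $h(u)\in X_0$, and apply the induction hypothesis to $\calH_{u,h(u)}$. \qed

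\subsection{Proof of Lemma~\ref{lem:flat}: Flat unraveling}

Since $M$ is flat, a link is just a tuple of ends of the right depths. We may assume that $n$ is positive and at least three times the number of ends of any link.

\paragraph{Profiles.}
At each node and for each color, \emph{mark} $t$ children of that color, or all of them if there are fewer. Number the marked children of each node $1,2,\ldots$, and give all other nodes the number $0$. The \emph{label} of a node is its color together with its number.

Consider the following finitely many partial functions on nodes: the parent $p$, the $i$-th marked child $w_i$, and the $j$-th end $\mu_j$ of the link of which the node is an end. The \emph{profile} of $x$ lists the compositions $u$ of at most $n$ such functions for which $u(x)$ is defined, together with the label of $u(x)$. There are finitely many profiles. For each profile, apply Lemma~\ref{lem:sun} to the maps $u\mapsto u(x)$, where $x$ ranges over the nodes with that profile.

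Let $K$ consist of $A$, the root, and the finite sets given by the lemma. Close $K$ under parents and links. Then, by increasing rank, add the ends of every keyed link whose ends all have their parents in $K$. Ranks and keys ensure that $K$ stays finite. It remains closed under parents and links.

Let $X$ consist of $K$ and the marked children of nodes of $K$. For each $y\notin K$, the lemma gives a node $y^*$ with the same profile such that
\begin{equation}
\label{eq:star}
u(y^*)\in X\quad\text{implies}\quad u(y^*)=u(y)\in K\qquad\text{for all }|u|\leq n.
\end{equation}
Taking $u$ empty shows that $y^*\notin X$.

\paragraph{Construction.}
The network $N$ consists of $K$, with its links, and of \emph{created} nodes. Each created node has a \emph{source} $y\in M\setminus K$ and carries the label of $y$.

First, for each $k\in K$ and each marked child $y\notin K$ of $k$, create a child of $k$ with source $y$. Then process each created node $z$, with source $y$, as follows.
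\begin{compactitem}
\item If $z$ has no parent yet and $p(y^*)\in K$, \emph{attach} $z$ as a child of $p(y^*)$. If $z$ has no parent yet and $p(y^*)\notin K$, create its parent, with source $p(y^*)$.
\item If $y^*$ is an end and $z$ has no link yet, create the other ends of a link for $z$, with the sources $\mu_j(y^*)$.
\item For each marked child $w_i(y^*)$, create a child of $z$ with that source, unless $z$ was created as the parent of a node numbered $i$.
\end{compactitem}
All these sources are outside $K$, because $y^*\notin K$ and $K$ is closed under parents and links. Colors determine depths, so the result is a tree with the same root as $M$. The creation steps form a forest, and every parent edge or link outside $K$ joins a node to nodes that it created. Since $K$ is finite, $N$ has finite treewidth.

\paragraph{Imitation.}
The condition on links is immediate. A created node with source $y$ has one child for each marked child of $y^*$, with the same label. This includes the child that created it, if that child has a positive number, because $y$ and $y^*$ have the same profile. If that child is numbered $0$, it is one additional child. In this case $y$, and hence $y^*$, already has $t$ marked children of its color.

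A node $k\in K$ has all its marked children or copies of them. Each of its other children in $N$ has the color of an unmarked child of $k$ in $M$. For an attached node with source $y$, this holds because $y^*\notin X$. So the numbers of children agree up to $t$.

\paragraph{Homomorphisms.}
Let $z'$ be reached from a created node $z$, with source $y$, by fewer than $n$ creation steps. Let $u$ be the composition of the corresponding functions. We claim that $u(y)$ is defined and has the label of $z'$, and that if $z'$ was attached to $k\in K$, then $p(u(y))=k$.

By the equality of profiles and \eqref{eq:star}, it suffices to prove this for $y^*$ in place of $y$. For empty $u$, this holds by construction. Otherwise, the first step uses some function $\gamma$ and creates a node with source $\gamma(y^*)$. We conclude by induction on the number of steps.

Now let $Y$ have at most $n$ nodes. Split $Y\setminus K$ into its components in the creation forest. In each component, let $y$ be the source of the earliest node, and map each $z'$ to $u(y)$ as in the claim. Map $Y\cap K$ identically. Every link inside $Y$, and every parent edge between created nodes, lies in $K$ or in one component, and is preserved. Attachment edges are preserved by the claim. An edge from $k\in K$ to one of the initially created nodes is preserved, because the source of that node is a child of $k$. So we have a homomorphism that preserves labels and fixes $K$.

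\paragraph{Keys.}
Suppose that two distinct links of a keyed kind have the same tuple of parents. If one of these parents is a created node, then the two corresponding ends have different numbers. A label-preserving homomorphism on the ends and their parents then gives a violation of the key in $M$.

So all the parents are in $K$. If one of the links was created, let $y$ be the source of the end that created it. The homomorphism above shows that the link of $y$ in $M$ has all its parents in $K$. By the choice of $K$, this gives $y\in K$, which is impossible. Hence both links are links of $M$, again a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:single}: Single-jointed schemas}

Let $M$ be $\net(\calI)$ with its root removed, and let $n=n_Q$.

\paragraph{Worlds.}
A \emph{top} is an element node, or a socket whose sector has a central joint. The \emph{world} of a top $s$ consists of $s$ and the nodes whose nearest top among their proper ancestors is $s$. A \emph{group} of a link consists of the ends whose leaves lie below one child of the root of the twig.

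Suppose that a twig branches at a socket $(r,Z)$. By Lemma~\ref{lem:twig}, $r$ is the intersection of two sides, so it is a central joint of $Z$. Let $(c,Z')$ be a socket strictly below it in the twig, on the path of a side $e$. The path of some other side $e'$ first meets that of $e$ at $(r,Z)$. So $e\cap e'=r$, and $r=e'\cap c$ is a proper joint of $Z'$. As the schema is single-jointed, $Z'$ has no central joint. Hence $(c,Z')$ is not a top, and the twig does not branch there.

It follows that the ends of a group lie in a single world, and that in the twig their paths first meet at the node mapped to its top. Each world is therefore a flat network, whose links are the groups. We declare a group keyed if it is a whole link.

For each link with several groups, form a tuple from the first end of each group, and call it a \emph{bridge}. We represent such a link by its groups and its bridge. This changes neither connectivity nor homomorphisms for sets closed under links, and it does not affect whether treewidth is finite.

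Call worlds and bridges \emph{pieces}. A node has up to three \emph{roles}: top of a world, other member of a world, and member of a bridge. Its color determines which roles it has, and it has each of them in exactly one piece.

\paragraph{Construction.}
Refine the color of each node by recording which CQs it satisfies in $M$, among the CQs over the network signature with one free variable and at most $n$ variables. There are finitely many refined colors.

For each refined color and each of its roles, choose a node $x$ with that color, and take its piece for that role. If the piece is a world, replace it by the network that Lemma~\ref{lem:flat} gives for the refined colors, $\{x\}$ and $n$. We obtain a finite \emph{stock} of pieces, each with a distinguished node.

Apply Lemma~\ref{lem:flat} also to each world $W$ that meets $A_F$, with the refined colors, $W\cap A_F$ and $n$. Make the results disjoint outside $A_F$. Their union, together with the bridges inside $A_F$, is the \emph{core}, which we treat as one piece. It has finite treewidth. The homomorphisms given by the lemma fix $A_F$, so they can be combined. Thus every set of at most $n$ nodes of the core, or of a stock piece, has a homomorphism to $M$ that preserves refined colors.

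Start from the core. Whenever a node lacks a piece for one of its roles, add a fresh copy of the corresponding stock piece, and identify its distinguished node with that node. In the limit we obtain a tree of pieces glued at single nodes. It has finite treewidth because the stock is finite. Add a root above the element nodes, and call the result $N$.

\paragraph{Imitation and keys.}
All children of a non-root node come from the imitation of one world, so their numbers are as required. Groups and bridges reassemble into links. All ends of such a link carry the same type, so they have the original colors of the ends of a link of $M$.

Two links with a single group and the same parents lie in the imitation of one world, where they are keyed. Now take two distinct links with several groups and the same parents. Two members of the bridge of one link are connected through their parents and the bridge of the other link. But deleting the tuple of a bridge outside the core disconnects its members. So both bridges are in the core. Both links are then links of $M$ inside $A_F$, contradicting the key in $M$.

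Hence $N$ is a network that keeps $A_F$ and imitates $\net(\calI)$, except possibly at the root.

\paragraph{Homomorphisms.}
Let $Y$ be a connected set of at most $n$ non-root nodes of $N$. For $y\in Y$, let $Y_y$ consist of $y$ and the nodes of $Y$ in the pieces that were glued at $y$ or descend from those pieces. We show that $Y_y$ has a homomorphism to $M$, for the original colors, that maps $y$ to any prescribed node with the refined color of $y$.

We use induction on $|Y_y|$. Let $P$ be a piece glued at $y$. Map $Y\cap P$ to $M$, preserving refined colors. By induction, extend this map to $Y_z$ for every other $z\in Y\cap P$. As $Y$ is connected, we have now mapped the whole part of $Y$ that hangs from $y$ through $P$, and $y$ goes to some node with its refined color. This part is described by a CQ with at most $n$ variables. By the definition of the refined colors, $y$ can therefore be sent to the prescribed node instead. Combining these maps over all $P$ proves the claim.

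Finally, take the piece nearest to the core that meets $Y$. Map its part of $Y$ to $M$, preserving refined colors, and extend the map using the claim. This gives a homomorphism from $Y$ to $M$. Lemma~\ref{lem:decode} now yields a counterexample of finite treewidth. \qed

\subsection{Proof of Corollary~\ref{cor:gctwo}: Adding $\gctwo$}

Add a binary sort $E$ that is not a face of any other sort. This creates two sectors of $\elt$, and neither has a joint. Forbid $E(x,y)\wedge E(y,x)$ by a rule; this also forbids loops. For each additional relation $T$, take concepts $T^{\rightarrow}$ and $T^{\leftarrow}$ of sort $E$ and a unary concept $T^{\circ}$. Read $T(x,y)$ as
\[ T^{\rightarrow}(x,y)\;\vee\;T^{\leftarrow}(y,x)\;\vee\;(x=y\wedge T^{\circ}(x)). \]
Every interpretation can be represented in this way, by orienting each pair of distinct related elements.

After substitution, each rule splits into finitely many rules. The query becomes a union of CQs, which we forbid by rules. The fact becomes a disjunction of facts, which we try in turn.

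For the $\gctwo$ constraints, we try all truth values of their closed quantified subformulae that make the constraints true. A guarded count is the sum of a count over outgoing $E$-cells, a count over incoming $E$-cells, and a term for the element itself. So each subformula with one free variable becomes a formula of sort $\elt$. The chosen truth values are enforced by axioms and by additional atoms in the fact. We obtain finitely many QA instances over a single-jointed schema. The original instance has a counterexample exactly when one of them does. \qed

\section{Proofs for Section~\ref{sec:sat}: Dropping the Query}

\subsection{Proof of Proposition~\ref{prp:nested}: Unraveling arbitrary networks}

We use induction on the height of $M$. Height $0$ is trivial. The \emph{pattern} of a link is its kind together with the colors of its ends. For a node $w$ of a twig, let $\Theta_w$ be the subtree rooted at $w$.

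\paragraph{The finite upper part.}
Let $k$ be a node of $M$, let $\lambda$ be a pattern, and let $w$ be a child of a node $u$ in the twig of $\lambda$. Let $\calH(k,\lambda,w)$ consist of the restrictions to $\Theta_w$ of the links $h$ of pattern $\lambda$ with $h(u)=k$.

Choose a finite set $K$ that contains $A$ and the root, is closed under parents, and satisfies the following.
\begin{compactenum}[(K1)]
\item For each $k\in K$ and each color, $K$ contains $t$ children of $k$ of that color, or all of them if there are fewer.
\item For each $k\in K$ and each $\calH=\calH(k,\lambda,w)$, $K$ contains the set $K_\calH$ of Lemma~\ref{lem:sun}. If a link $h$ of pattern $\lambda$ with $h(u)=k$ maps a leaf of $\Theta_w$ into $K_\calH$, then $h(\Theta_u)\subseteq K$.
\item If a link has an end in $K$, then each of its ends whose parent is in $K$ is also in $K$.
\item If a keyed link maps all inner nodes into $K$, then its ends are in $K$.
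\end{compactenum}
To see that such a set exists, proceed by increasing rank. For each $k$, (K1) and (K2) require finitely many descendants of $k$, because a node is an end at most once. For each tuple of parents, (K4) requires finitely many nodes of larger rank. Finally, (K3) only adds other ends of links already met, and these have the same rank.

\paragraph{Blocks and fragments.}
A \emph{block} is the subtree rooted at a node outside $K$ whose parent is in $K$. The \emph{trace} of a link $h$ is its pattern together with its restriction to $h^{-1}(K)$. There are finitely many traces. If $h$ maps the parent of $v$ into $K$ but $h(v)\notin K$, then the restriction of $h$ to $\Theta_v$ is the \emph{fragment of $h$ at $v$}. It is \emph{thin} if $v$ is a leaf, and \emph{thick} otherwise.

Refine the color of each end by the trace of its link. We regard each block as a network of smaller height whose links are its thick fragments. The kind of a thick fragment consists of the kind of $h$, the node $v$, and the restriction of $h$ to the inner nodes that it maps into $K$. This kind is keyed if $h$ is keyed and maps all inner nodes outside $\Theta_v$ into $K$. These keys hold because the keys of $M$ do.

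For each trace and each $v$ at which it has a fragment, choose a link $h$ with that trace. Apply the induction hypothesis to the block of $h(v)$, keeping $h(\Theta_v)$. To \emph{supply} a fragment with this trace at $v$ means to add a fresh copy of the resulting network below the parent of $h(v)$, and to use the kept fragment in this copy. Only finitely many networks are ever copied, and each has finite treewidth. Through its colors, every fragment in a copy records the trace of some link of $M$.

\paragraph{Construction.}
Start from $K$. For each link $h$ of $M$ that has an end in $K$, create a link that agrees with $h$ on $h^{-1}(K)$, and supply all its fragments.

Then complete, in a fair order, every fragment $\varphi$ of a copy that does not yet belong to a link. This includes the root of a copy, if it has the color of an end. Let $\varphi$ be at $v$, and let $h$ be a link of $M$ with the trace recorded in $\varphi$.
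\begin{compactitem}
\item Suppose that $\varphi$ is thin. By (K3), $h$ has no end in $K$. Complete $\varphi$ by following $h$ on $h^{-1}(K)$ and supplying the other fragments of $h$.
\item Suppose that $\varphi$ is thick. Follow $h$ on the proper ancestors of $v$. Consider each such ancestor $u$, and each child $w$ of $u$ that is not on the path to $v$. Apply Lemma~\ref{lem:sun} to $\calH(h(u),\lambda,w)$, where $\lambda$ is the pattern of $h$, with the restriction of $h$ and with $X=K$. This gives a link $h_w$ of $M$ that agrees with $h$ at $u$, and at every node of $\Theta_w$ that $h_w$ maps into $K$. It maps no leaf of $\Theta_w$ into $K$, since otherwise (K2) would give $h(v)\in K$. On $\Theta_w$, follow $h_w$ while it stays in $K$, and supply its fragments below that.
\end{compactitem}
Let $N$ be the limit. Every node with the color of an end is an end exactly once, and every link has a pattern that occurs in $M$. By (K1), a copy is only added below a node of $K$ that already has $t$ children of the color of its root. So the numbers of children are as required.

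When a link is created, it involves at most one copy that already exists. Thus the copies and links form a forest. The ends of each fragment share a bag in a tree decomposition of their copy. We join these decompositions using one new bag for each link, and add $K$ to all bags. This shows that $N$ has finite treewidth. It keeps $A$, since links inside $K$ are unchanged.

\paragraph{Keys.}
Let two links of $N$ of the same keyed kind agree on all inner nodes. Their thick fragments are then at the same twig nodes and in the same copies. We show that the links are equal.

Suppose that they have no thick fragment. Then neither was created from a thick fragment. By (K4), neither was created from a thin one. So both were created at the start. By (K4) again, they are links of $M$, and hence they are equal.

Suppose that they have at least two thick fragments. These lie in different copies. Two distinct links cannot share two copies, because copies and links form a forest.

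Finally, suppose that each has exactly one thick fragment, at $v$. Each link then maps all inner nodes outside $\Theta_v$ into $K$. On these nodes it agrees with the trace recorded in its thick fragment. For links created at the start or from a thin fragment, this is immediate. For links created from a thick fragment, it holds because $h_w$ agrees with $h$ wherever $h_w$ stays in $K$. So the two thick fragments have the same keyed kind, lie in the same copy, and agree on their inner nodes. They are equal by the key in that copy. The two links then share an end, so they are equal. \qed

\end{document}
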